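\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\widetilde{s}}
\newcommand{\sJ}{\bar{s}_J}
\newcommand{\pool}{\mathrm{pool}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A short proof of asymptotic normality for the learning-rate posterior in Generalised Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalised Bayesian Inference (GBI) depends on a learning rate, and often on further hyperparameters in the loss. Lee, Liu and Nicholls form a posterior for these quantities from held-out data. Their central theorem says that the held-out predictive loss eventually has a unique minimiser, that this minimiser is consistent, and that the posterior centred there is asymptotically normal in total variation. The existing proof passes through four theorems of Miller and rests on uniform convergence of the loss and its first two derivatives. We prove the theorem in about a page, under the same assumptions and with almost sure convergence, from Taylor's theorem, the Bolzano--Weierstrass theorem and dominated convergence. The idea is to follow the quadratic Taylor polynomial of the loss along a sequence of near-minimisers. A single limit of these polynomials gives both consistency and the limiting Hessian, and no uniform convergence is needed. We also give direct proofs of the other two limit theorems for hyperparameters in that paper.
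\end{abstract}

\noindent{\bf MSC:} Primary 62F15; secondary 62F12.

\noindent{\bf Keywords:} Generalised Bayesian inference, Learning rate, Bernstein--von Mises theorem, Laplace's method, Taylor polynomial.

\section{Introduction}\label{sec:intro}

Generalised Bayesian Inference (GBI, \citealp{Bissiri2016}) links a parameter $\phi$ to data $\x$ through a loss $\ell_\beta(\phi;\x)$. A prior $\pi(\phi)$ is updated to
\begin{equation}\label{eq:gbi}
\pi_s(\phi|\x)\propto \exp\{-\eta\,\ell_\beta(\phi;\x)\}\,\pi(\phi),
\end{equation}
so the analyst has to supply $s=(\eta,\beta)$, made up of a \emph{learning rate} $\eta$ and any loss hyperparameters $\beta$.

\citet{Lee2025} learn $s$ from $J$ held-out observations, scoring each by its posterior predictive density. Their central result, the product concentration theorem (Theorem~2 there), is a Bernstein--von Mises theorem for the resulting posterior on $s$. The average loss is only assumed to converge pointwise, with bounded third derivatives. Convergence of its gradient, its Hessian and its minimiser is not assumed, and getting from the hypotheses to a quadratic approximation at the minimiser is where the work lies. \citet{Lee2025} take this from Theorem~5 of \citet{Miller2021}, which depends on Theorems~4, 6 and~7 of the same paper. They then argue separately that the critical point supplied by that theorem is the unique global minimiser.

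Our contribution is a self-contained proof with one auxiliary result. Take any sequence of points at which the loss is asymptotically minimal, and expand the loss to second order at those points. The resulting polynomials form a bounded sequence in a finite-dimensional space, so a subsequence converges. The value of the limit polynomial shows that the points converge to the risk minimiser, and its quadratic part shows that the Hessians converge. Using this fact twice gives the two bounds needed for Laplace's method. Uniqueness of the minimiser can be read off from the same bounds.

Section~\ref{sec:setup} defines the hyperparameter posteriors, gives an example showing what a proof must rule out, and reviews earlier work. Section~\ref{sec:regular} states the main theorem and the auxiliary result, and Section~\ref{sec:compare} compares the two proofs. Sections~\ref{sec:boundary} and~\ref{sec:pooled} cover boundary optima and the pooled loss. The whole proof of the main theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:other} proves the two remaining theorems and is not needed for it.

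\section{Posteriors for Inference Hyperparameters}\label{sec:setup}

We use the construction of \citet{Lee2025}. The training data $\x$ are fixed. The calibration data $\y=(y_1,\dots,y_J)$ are the first $J$ terms of an iid sequence from a distribution $p^*$, which need not belong to the observation model $p(\cdot|\phi)$. The hyperparameter $s$ takes values in $\Omega\subseteq\R^d$ and has prior density $\rho$. There are two ways to score it.

{\bf Product loss}: Let $p_s(y|\x)=\int p(y|\phi)\,\pi_s(\phi|\x)\,d\phi$ be the predictive density of one observation. The average loss and the risk are
\[
L_J(s)=-\frac1J\sum_{j=1}^J\log p_s(y_j|\x),
\qquad
R(s)=-\mathbb{E}_{z\sim p^*}\{\log p_s(z|\x)\},
\]
written $J^{-1}l_{(J,1)}(s;\y,\x)$ and $\widetilde l(s;\x)$ in \citet{Lee2025}. The product posterior is
\begin{equation}\label{eq:product-post}
\rho_J(s)\propto \rho(s)\exp\{-JL_J(s)\},\qquad s\in\Omega.
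\end{equation}

{\bf Pooled loss}: Here the calibration data are scored together by $-\log p_s(\y|\x)$, with
\[
p_s(\y|\x)=\int \prod_{j=1}^J p(y_j|\phi)\,\pi_s(\phi|\x)\,d\phi .
\]
The matching risk is $-\log\pi_s(\widetilde\phi|\x)$, where $\widetilde\phi$ maximises $\mathbb{E}_{z\sim p^*}\{\log p(z|\phi)\}$.

As in \citet{Miller2021}, $L_J$ and $R$ are real-valued and measurable. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Limits are taken as $J\to\infty$.

\subsection{Simple example illustrating the difficulty}\label{sec:example}

Pointwise convergence of the loss controls neither its minimiser nor its curvature. To see this with deterministic losses, take $\Omega=(-2,2)$, a uniform prior and $R(s)=s^2/2$. Let $b\ge0$ be a smooth function supported in $(0,1)$ with maximum one. Then
\[
L_J(s)=s^2/2-b\{J(s-1)\}
\]
converges to $R(s)$ at every $s$, but its minimisers tend to $1$. The loss
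\[
L_J(s)=s^2/2+\{1-\cos(\sqrt J s)\}/J
\]
converges uniformly and has the correct minimiser $0$. However $L_J''(0)=2\ne R''(0)$, and the limiting posterior density of $t=\sqrt Js$ is proportional to $\exp(-t^2/2+\cos t)$, which is not normal. In both cases the third derivatives are unbounded in $J$. Proposition~\ref{prop:near} below uses a bound on third derivatives to exclude the two failures in one argument.

\subsection{Related literature}\label{sec:literature}

The results closest to ours fall into three groups, according to how they obtain convergence of the minimiser and of the Hessian there. Those in the first group assume it. Examples are Theorem~4 of \citet{Miller2021}, used recently by \citet{Fujisawa2026}, and the Hellinger bound of \citet{Schillings2020}. Those in the second group draw on further structure. \citet{Walker1969}, \citet{Matsubara2022} and \citet{Thomas2026} use laws of large numbers for derivatives of the loss, and \citet{Brunel2026} replaces smoothness by convexity. In the third group, convergence is deduced from pointwise convergence of a possibly non-convex loss. This is Theorem~5 of \citet{Miller2021}. That theorem and its supporting results, followed by Appendix~C.3 of \citet{Lee2025}, make up the simplest earlier proof of the product concentration theorem that we know.

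The ideas in our proof have classical sources. Proving consistency by compactness goes back to \citet{Wald1949}, and taking limit points of near-minimisers is standard in the theory of epi-convergence \citep[Chapter~7]{Rockafellar1998}. The principle that bounds on a function and on a high derivative control the derivatives in between is associated with Hadamard, Landau and Littlewood (see \citealp{Redheffer1979}), and Miller's Theorem~7 is a result of this type. Handling smoothness through approximating polynomials is familiar from regularity theory \citep{Campanato1964}. Our last step is Laplace's method, as in \citet{Walker1969} and Miller's Theorem~4, and we claim nothing new for it. What we add is the joint passage to the limit in a near-minimiser and its Taylor polynomial, and the observation that this supplies everything the last step needs.

\section{Asymptotic behaviour of the hyperparameter posteriors}\label{sec:asymptotics}

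\subsection{Regular asymptotics}\label{sec:regular}

The next two conditions are Assumptions~3 and~4 of \citet{Lee2025} in our notation. The sets $E$ and $K$ are the same for all $J$ and $\y$.

\begin{assumption}[Product regularity]\label{A:regular}
The set $\Omega$ is open, and $\st$ is a point of a bounded open set $E\subseteq\Omega$. On an event of probability one:
\begin{enumerate}[(i),itemsep=0pt,topsep=2pt]
\item $L_J(s)\to R(s)$ for every $s\in\Omega$;
\item $R$ is twice differentiable at $\st$, with $\nabla R(\st)=0$ and $H=\nabla^2R(\st)$ positive definite;
\item each $L_J$ is $C^3$ on $E$, and its third partial derivatives are bounded uniformly in $J$ and $s\in E$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Product separation]\label{A:separation}
The point $\st$ is interior to a compact set $K\subseteq E$ for which:
\begin{enumerate}[(i),itemsep=0pt,topsep=2pt]
\item $R(s)>R(\st)$ for all $s\in K\setminus\{\st\}$;
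\item $\liminf_J\,\inf_{s\in\Omega\setminus K}L_J(s)>R(\st)$ almost surely.
\end{enumerate}
\end{assumption}

The main theorem is Theorem~2 of \citet{Lee2025}. We state it in the stronger, almost sure form given in their Appendix~C.3.

\begin{theorem}[Product concentration]\label{thm:product}
Let Assumptions~\ref{A:regular} and~\ref{A:separation} hold, and let $\rho$ be a probability density on $\Omega$, continuous at $\st$ with $\rho(\st)>0$. Then the following hold almost surely. For all large $J$, the loss $L_J$ has exactly one minimiser $\sJ$ over $\Omega$. Moreover $\sJ\to\st$ and, for $s\sim\rho_J$ in \eqref{eq:product-post},
\[
\sqrt J\,(s-\sJ)\xrightarrow{\mathrm{t.v.}}N(0,H^{-1}).
\]
\end{theorem}

The only auxiliary result we need is the following. Its proof is in Appendix~\ref{app:near}.

\begin{proposition}[Near-minimisers]\label{prop:near}
Fix a calibration sequence for which Assumptions~\ref{A:regular} and~\ref{A:separation} hold. If $u_J\in\Omega$ and $\limsup_J L_J(u_J)\le R(\st)$, then
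\[
u_J\to\st\qquad\text{and}\qquad\nabla^2L_J(u_J)\to H.
\]
The same is true when $J$ runs through a subsequence.
\end{proposition}

We deduce Theorem~\ref{thm:product} in Appendix~\ref{app:product}. Applied to a minimiser $\sJ$ of $L_J$ over $K$, the proposition gives consistency and a quadratic expansion with the right Hessian. Applied to points competing with $\sJ$, it shows that they cannot stay far away. The outcome is that, for some positive $c$, $r$ and $\delta$ and all large $J$,
\begin{equation}\label{eq:two-bounds}
L_J(s)-L_J(\sJ)\ \ge\
\begin{cases}
c\,\|s-\sJ\|^2 & \text{if }\|s-\sJ\|\le r,\\
\delta & \text{if }\|s-\sJ\|> r,\ s\in\Omega.
\end{cases}
\end{equation}
The first bound gives a Gaussian envelope for the rescaled posterior and the second disposes of its tail. Together they say that $\sJ$ is the unique global minimiser.

Third derivatives enter only through a Taylor remainder, so the same proof works with less smoothness.

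\begin{corollary}\label{cor:modulus}
Theorem~\ref{thm:product} remains true if Assumption~\ref{A:regular}(iii) is weakened as follows. Each $L_J$ is $C^2$ on $E$, and there is a continuous increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that $\|\nabla^2L_J(s)-\nabla^2L_J(u)\|\le\omega(\|s-u\|)$ for all $J$, whenever $s$ and $u$ lie in a ball contained in $E$.
\end{corollary}

\begin{proof}
The second-order Taylor remainder at displacement $h$ is now at most $\omega(\|h\|)\|h\|^2$. Use this in place of $M\|h\|^3$ throughout Appendix~\ref{app:main}, and choose $r$ there with $\omega(r)<c$.
\end{proof}

\subsection{Uniform convergence vs Near-minimisers}\label{sec:compare}

The main tool in the earlier proof is the regular convergence theorem \citep[Theorem~7]{Miller2021}, whose proof has a section of its own in that paper's supplement. On a convex bounded open set it shows that the three families $L_J$, $\nabla L_J$ and $\nabla^2L_J$ are uniformly bounded and equi-Lipschitz, that the limit has two derivatives, and that all three families converge uniformly. Miller remarks that this is more than his application requires.

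We establish none of these properties. The object we take to the limit is a point together with the coefficients of a quadratic, so the only compactness involved is that of bounded sets in Euclidean space. Table~\ref{tab:compare} sets the two proofs side by side. Three steps which were separate become instances of Proposition~\ref{prop:near}, and the argument identifying a critical point with the global minimiser drops out.

\begin{table}[ht]
\centering
\small
\begin{tabularx}{\textwidth}{YYY}
\toprule
Step & Earlier proof & Present proof\\
\midrule
Uniform convergence of loss, gradient and Hessian & Theorem~7 & Not needed\\ \addlinespace
Consistent centring sequence & Critical points, from the proof of Theorem~5 & Proposition~\ref{prop:near} at $\sJ$\\ \addlinespace
Expansion with Hessian tending to $H$ & Theorem~6, with Theorem~7 supplying a hypothesis & The same use of Proposition~\ref{prop:near}, with Taylor's theorem\\ \addlinespace
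Gap away from the centre & Extracted from the proof of Theorem~5 & Proposition~\ref{prop:near} at competing points\\ \addlinespace
Unique global minimiser & Theorem~7 again, strict convexity on a ball, and the gap & Contained in \eqref{eq:two-bounds}\\ \addlinespace
Normal limit & Theorem~4, by generalised dominated convergence & Dominated convergence\\
\bottomrule
\end{tabularx}
\caption{The two proofs of Theorem~\ref{thm:product}. Theorem numbers in the middle column refer to \citet{Miller2021}. The uniqueness step in that column is due to \citet{Lee2025}.}
\label{tab:compare}
\end{table}

\subsection{Non-Regular asymptotics}\label{sec:boundary}

When the risk is minimised on the boundary with positive slope, the posterior has a Gamma limit. \citet[Theorem~3]{Lee2025} obtain this as a special case of Theorem~1 of \citet{Bochkina2014}, to whom the result is due. The final step of our proof also gives this case directly. The conditions below are those of \citet{Lee2025}, except that we do not need pointwise convergence of the loss or differentiability of the risk away from zero.

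\begin{assumption}[Boundary regularity]\label{A:boundary}
Let $\Omega=[0,\infty)^d$ and $N_J=[0,\delta_J)^d$, where $\delta_J\to0$ and $J\delta_J\to\infty$.
\begin{enumerate}[(i),itemsep=0pt,topsep=2pt]
\item The risk is uniquely minimised at $0$, and its one-sided gradient $a=\nabla R(0)$ has positive components.
\item For large $J$, almost surely, $\nabla L_J$ exists throughout $N_J$ (one-sided on the boundary), and $\epsilon_J=\sup_{s\in N_J}\|\nabla L_J(s)-a\|_\infty\xrightarrow{p}0$.
\item The prior may be improper, but $\rho_J$ is almost surely proper for large $J$. There are positive constants $c_0,\alpha_1,\dots,\alpha_d$ such that $\rho(s)=\{c_0+o(1)\}\prod_i s_i^{\alpha_i-1}$ uniformly on $(0,\delta_J)^d$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Boundary limit]\label{thm:boundary}
Let Assumption~\ref{A:boundary} hold, put $A=\sum_i\alpha_i$, and suppose that
\[
\Delta_J=J^A\int_{\Omega\setminus N_J}\exp[-J\{L_J(s)-L_J(0)\}]\,\rho(s)\,ds\xrightarrow{p}0.
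\]
For $s\sim\rho_J$, the total variation distance between the law of $Js$ and the product of Gamma distributions with shapes $\alpha_i$ and rates $a_i$ tends to zero in probability.
\end{theorem}

See Appendix~\ref{app:boundary} for the proof.

\subsection{Pooled loss}\label{sec:pooled}

For completeness we include the consistency result for the pooled loss, Theorem~1 of \citet{Lee2025}. The following condition keeps the parts of their Assumptions~1 and~2 which are used. There $\bar\phi_J$ is the maximum likelihood estimate from $\y$ and $C_J$ is the constant in a Laplace approximation.

\begin{assumption}[Pooled regularity]\label{A:pooled}
There are a compact set $K'\subseteq\Omega$, a compact neighbourhood $N_\phi$ of $\widetilde\phi$, and statistics $\bar\phi_J\xrightarrow{p}\widetilde\phi$ and $C_J>0$, defined with probability tending to one, such that:
\begin{enumerate}[(i),itemsep=0pt,topsep=2pt]
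\item $(s,\phi)\mapsto\pi_s(\phi|\x)$ is continuous on $K'\times N_\phi$;
\item $\sup_{s\in K'}|p_s(\y|\x)/C_J-\pi_s(\bar\phi_J|\x)|\xrightarrow{p}0$;
\item $\pi_s(\widetilde\phi|\x)$ has a unique maximiser $\st^{\,\pool}$ over $\Omega$, and $\st^{\,\pool}\in K'$;
\item for large $J$, $p_s(\y|\x)$ has a maximiser $\sJ^{\,\pool}$ over $\Omega$, and $\Pr(\sJ^{\,\pool}\in K')\to1$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Pooled consistency]\label{thm:pooled}
Under Assumption~\ref{A:pooled}, $\sJ^{\,\pool}\xrightarrow{p}\st^{\,\pool}$.
\end{theorem}

Uniformity is part of the hypothesis here, and there is little to simplify. Appendix~\ref{app:pooled} follows \citet{Lee2025} and writes out the standard inequality for which they cite \citet[Theorem~2.1]{Newey1994}.

\section{Discussion}

We have proved the product concentration theorem from its original assumptions by studying the loss along sequences of near-minimisers. The argument uses neither the independence of the calibration data nor the form of $p_s(y|\x)$. It therefore applies to any generalised posterior of the form \eqref{eq:product-post} whose loss satisfies Assumptions~\ref{A:regular} and~\ref{A:separation}, whether $s$ is a hyperparameter or a model parameter.

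There are limits to what the simplification gives. The proof uses subsequences, so it yields no rate of convergence, and it needs the dimension $d$ to be fixed. It does not supply the uniform conclusions of Miller's Theorem~7, which are useful in their own right. Finally, the assumptions still have to be checked in a given model. The examples in \citet{Lee2025} show that they can fail because the optimal learning rate is zero or infinite.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proposition~\ref{prop:near} and Theorem~\ref{thm:product}}\label{app:main}

We work throughout with one calibration sequence for which Assumptions~\ref{A:regular} and~\ref{A:separation} hold. Almost every sequence is of this kind, and nothing below is random. Let $P_{J,u}$ be the second-order Taylor polynomial of $L_J$ at $u\in E$. By Assumption~\ref{A:regular}(iii) and Taylor's theorem there is a constant $M$, not depending on $J$, such that
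\begin{equation}\label{eq:taylor}
|L_J(s)-P_{J,u}(s)|\le M\|s-u\|^3
\end{equation}
whenever $s$ and $u$ lie in a ball contained in $E$.

\subsection{Proof of Proposition~\ref{prop:near}}\label{app:near}

{\bf Proposition~\ref{prop:near}} (Near-minimisers) {\it If $u_J\in\Omega$ and $\limsup_J L_J(u_J)\le R(\st)$, along all $J$ or along a subsequence, then $u_J\to\st$ and $\nabla^2L_J(u_J)\to H$ along the same indices.}

\begin{proof}
By Assumption~\ref{A:separation}(ii), $u_J\in K$ for large $J$. It is enough to show that every subsequence has a further subsequence along which both limits hold. As $K$ is compact, we may therefore suppose that $u_J\to u\in K$. Take an open ball $B\subseteq E$ centred at $u$, and write $P_J=P_{J,u_J}$.

At each $s\in B$ the sequence $L_J(s)$ converges, so $P_J(s)$ is bounded by \eqref{eq:taylor}. The coefficients of a polynomial of degree at most two are fixed linear combinations of its values on a $3\times\dots\times3$ grid in $B$, by Lagrange interpolation in each coordinate. Hence the coefficients of $P_J$ are bounded. Along a further subsequence they converge to those of a polynomial $P$ of degree at most two. Passing to the limit in \eqref{eq:taylor} at each fixed $s$ gives
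\begin{equation}\label{eq:limit-poly}
|R(s)-P(s)|\le M\|s-u\|^3,\qquad s\in B.
\end{equation}

Taking $s=u$ in \eqref{eq:limit-poly},
\[
R(u)=P(u)=\lim P_J(u_J)=\lim L_J(u_J)\le R(\st),
\]
so $u=\st$ by Assumption~\ref{A:separation}(i). Now \eqref{eq:limit-poly} and Assumption~\ref{A:regular}(ii) show that $P$ differs from the second-order Taylor polynomial of $R$ at $\st$ by $o(\|s-\st\|^2)$. Both have degree at most two, so they are equal. Therefore $\nabla^2L_J(u_J)=\nabla^2P_J\to\nabla^2P=H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}\label{app:product}

{\bf Theorem~\ref{thm:product}} (Product concentration) {\it Let $\rho$ be a probability density on $\Omega$, continuous and positive at $\st$. Then $L_J$ has a unique minimiser $\sJ$ over $\Omega$ for all large $J$, $\sJ\to\st$, and $\sqrt J(s-\sJ)\xrightarrow{\mathrm{t.v.}}N(0,H^{-1})$ for $s\sim\rho_J$.}

\begin{proof}
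Let $\sJ$ minimise the continuous function $L_J$ over $K$. Since $L_J(\sJ)\le L_J(\st)\to R(\st)$, Proposition~\ref{prop:near} gives
\[
\sJ\to\st\qquad\text{and}\qquad H_J:=\nabla^2L_J(\sJ)\to H.
\]
Put $D_J(h)=L_J(\sJ+h)-L_J(\sJ)$ whenever $\sJ+h\in\Omega$.

\emph{Near the minimiser.} Let $4c>0$ be the least eigenvalue of $H$. Choose $r>0$ so small that $Mr<c$, the ball of radius $2r$ about $\st$ lies in $K$, and $\rho$ is bounded on that ball. For large $J$ we have $\|\sJ-\st\|<r$, so $\sJ$ is interior to $K$ and $\nabla L_J(\sJ)=0$. Also, the least eigenvalue of $H_J/2$ tends to $2c$, which exceeds $c+Mr$. So for large $J$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:inner}
\bigl|D_J(h)-\tfrac12h^\top H_Jh\bigr|\le M\|h\|^3
\quad\text{and hence}\quad
D_J(h)\ge c\|h\|^2,
\qquad\|h\|\le r.
\end{equation}

\emph{Away from the minimiser.} There is a $\delta>0$ such that, for large $J$,
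\begin{equation}\label{eq:outer}
D_J(h)\ge\delta,\qquad\|h\|>r.
\end{equation}
Otherwise, along a subsequence, we could find $h_J$ with $\|h_J\|>r$ and $\limsup D_J(h_J)\le0$. Proposition~\ref{prop:near} would then apply to $\sJ+h_J$ and force $h_J\to0$, a contradiction.

By \eqref{eq:inner} and \eqref{eq:outer}, $D_J(h)>0$ for all $h\ne0$ when $J$ is large. Thus $\sJ$ is the unique minimiser of $L_J$ over $\Omega$.

\emph{The posterior.} The density of $t=\sqrt J(s-\sJ)$ is proportional to
\[
g_J(t)=\rho(\sJ+t/\sqrt J)\exp\{-JD_J(t/\sqrt J)\},
\]
taken to be zero when $\sJ+t/\sqrt J\notin\Omega$. By \eqref{eq:inner} and continuity of $\rho$ at $\st$, the function $g_J(t)\,\mathbf{1}\{\|t\|\le r\sqrt J\}$ converges pointwise to
\[
g(t)=\rho(\st)\exp(-t^\top Ht/2)
\]
and is bounded by a fixed multiple of $e^{-c\|t\|^2}$. It therefore converges to $g$ in $L^1$, by dominated convergence. By \eqref{eq:outer} and $\int\rho=1$, the rest of $g_J$ has integral at most $J^{d/2}e^{-J\delta}\to0$. So $g_J\to g$ in $L^1$. In particular $\int g_J\to\int g\in(0,\infty)$, so the posterior is proper for large $J$, and $g_J/\int g_J$ converges in $L^1$ to $g/\int g$, the density of $N(0,H^{-1})$.
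\end{proof}

\section{Theorems~\ref{thm:boundary} \& \ref{thm:pooled}}\label{app:other}

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

\begin{proof}
Every subsequence has a further subsequence along which $\epsilon_J\to0$ and $\Delta_J\to0$ almost surely. It is enough to prove almost sure convergence along the latter. The density of $t=Js$ on $(0,\infty)^d$ is proportional to
\[
g_J(t)=J^{A-d}\rho(t/J)\exp[-J\{L_J(t/J)-L_J(0)\}].
\]
For $t/J\in N_J$, the mean value theorem applied to one coordinate at a time gives
\[
\bigl|J\{L_J(t/J)-L_J(0)\}-a^\top t\bigr|\le\epsilon_J\sum_i t_i ,
\]
and Assumption~\ref{A:boundary}(iii) gives $J^{A-d}\rho(t/J)=\{c_0+o(1)\}\prod_it_i^{\alpha_i-1}$ uniformly. Since $J\delta_J\to\infty$, the function $g_J(t)\,\mathbf{1}\{t/J\in N_J\}$ converges pointwise to
\[
g(t)=c_0\prod_i t_i^{\alpha_i-1}e^{-a_it_i}.
\]
For large $J$ it is bounded by the integrable function $2c_0\prod_it_i^{\alpha_i-1}e^{-a_it_i/2}$. The rest of $g_J$ has integral $\Delta_J\to0$. So $g_J\to g$ in $L^1$, and normalising gives the product of Gamma densities.
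\end{proof}

\subsection{Proof of Theorem~\ref{thm:pooled}}\label{app:pooled}

\begin{proof}
Put $Q(s)=\pi_s(\widetilde\phi|\x)$, $Q_J(s)=p_s(\y|\x)/C_J$ and $e_J=\sup_{K'}|Q_J-Q|$. The map in Assumption~\ref{A:pooled}(i) is uniformly continuous and $\bar\phi_J\xrightarrow{p}\widetilde\phi$, so Assumption~\ref{A:pooled}(ii) gives $e_J\xrightarrow{p}0$. With probability tending to one $\sJ^{\,\pool}\in K'$, and then
\[
Q(\sJ^{\,\pool})\ \ge\ Q_J(\sJ^{\,\pool})-e_J\ \ge\ Q_J(\st^{\,\pool})-e_J\ \ge\ Q(\st^{\,\pool})-2e_J .
\]
Fix $r>0$. By continuity, compactness and uniqueness of the maximiser, there is a $\delta>0$ such that $Q(s)\le Q(\st^{\,\pool})-\delta$ for all $s\in K'$ with $\|s-\st^{\,\pool}\|\ge r$. Since $\Pr(2e_J<\delta)\to1$, it follows that $\Pr(\|\sJ^{\,\pool}-\st^{\,\pool}\|\ge r)\to0$.
\end{proof}

\end{document}
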